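# A Critical Step Size for Risk Minimization with the Orbit Update

Claude

*Autonomous unpublished manuscript*

## Abstract

The orbit update of Karmon and Keshet is a perceptron-like rule whose steps are damped by a Gaussian function of the margin. We ask what it learns from noisy data when the step size is constant and there is no regularization. For smooth distributions and the 0-1 cost, the answer changes at the step size $4/\sqrt\pi$, whatever the distribution, the dimension and the label set. Below this value the decoder never converges. Above it the weights grow like $t^{1/3}$, and the decoder converges almost surely to a local minimizer of the true risk, provided the critical points of the risk are nondegenerate. For two labels it also converges at the threshold, where the weights grow like $t^{1/4}$. We compute the learning curve with its constant, show that the asymptotically best step size is $8/\sqrt\pi$, and prove Bayes consistency in well-specified models. For general costs the orbit update can converge to a point that is not stationary for the risk. Replacing the target label in the update by the second-best label restores convergence to a local minimizer for every cost.

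## 1 Introduction

The orbit update (Karmon and Keshet, 2015) departs from the structured perceptron (Collins, 2002) in three ways. First, the feature difference is normalized. Second, the step is multiplied by the cost of the mistake. Third, it is multiplied by $e^{-m^2/2}$, where $m$ is the normalized margin. The third change looks the least important: Karmon and Keshet report that the factor stayed close to one in their experiments and could be dropped. Their analysis concerns a global minimizer of the regularized orbit loss, and does not say where the iterates go.

Other guarantees for structured risk minimization leave a similar gap. The ramp and probit losses are consistent when minimized globally (McAllester and Keshet, 2011). Direct loss minimization recovers the gradient of the risk in the limit of a vanishing perturbation (McAllester et al., 2010). The related perturbation losses of Huang and Gupta (2024) also have a scale that must be sent to zero.

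In classification, it is an old idea to approach the error rate by weighting the examples near the decision boundary. It appears in window training (Sklansky and Wassel, 1981), the thermal perceptron (Frean, 1992), minimum classification error training (Juang and Katagiri, 1992), on-line Gibbs learning (Kim and Sompolinsky, 1996), and learning under Massart noise (Diakonikolas et al., 2020). To reach the optimum, these methods shrink a window or a step size, either on a schedule or according to a target accuracy.

With a constant step and noisy data, stochastic gradient methods typically settle into a stationary distribution (Dieuleveut et al., 2020). Convergence in direction with a constant step is known for separable data (Nacson et al., 2019). Arora et al. (2019) showed that for smooth scale-invariant objectives a growing norm acts as a decreasing step size, and this effect is part of the mechanism studied here.

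We show that the Gaussian factor lets the orbit update generate its own schedule, provided the step size is *large*. A mistake-driven step points against the current weights, which shrinks their norm, while the squared length of the step increases it. The two effects balance at $\eta=4/\sqrt\pi$. Beyond that value the norm diverges, and the window and the effective step both shrink at rates that lead to a local minimizer of the true risk. To our knowledge the threshold is new. We also know of no earlier proof that a perceptron-like rule with constant parameters converges to a local minimizer of the true risk on noisy data, with no model assumed for the labels, even in the binary case. Along the way we identify the relation between the orbit update and direct loss minimization, which Karmon and Keshet asked about.

Section 2 fixes the setting, and Section 3 computes the effect of one update. Section 4 proves the threshold, convergence, rate and consistency theorems. Section 5 works out an example, and Section 6 discusses what remains open.

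## 2 Formal Settings

A label is a set of parts, so $\mathcal Y\subseteq\{0,1\}^n$ with $|\mathcal Y|\ge2$. An input is a matrix $X\in\mathbb R^{d\times n}$, $d\ge 2$, whose columns are the features of the parts, and $\phi(X,y)=Xy$. Sequences, alignments and matchings have this form, and binary classification is the case $n=1$. The decoder and its risk are
$$
\hat y_w(X)=\operatorname*{argmax}_{y\in\mathcal Y}\,w\cdot Xy,\qquad R(w)=\mathbb E\,\ell(y,\hat y_w(X)).
$$
The cost satisfies $\ell(y,y)=0$ and $\ell(y,b)>0$ for $b\ne y$. It need not decompose over parts.

**Standing assumption.** The pair $(X,y)$ has a joint density $\psi_y(X)$, and each $\psi_y$ is a strictly positive Schwartz function.

This holds for Gaussian features with labels from a conditional random field. It also holds for any distribution with bounded features in which every label has positive probability, once arbitrarily small Gaussian noise is added to $X$. It does not require any linear decoder to be accurate.

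The risk depends only on the direction of $w$. We extend every function on the unit sphere $S\subset\mathbb R^d$ to be constant along rays, and $\nabla$, $\nabla^2$ refer to this extension. We call $R$ *Morse* if its Hessian on $S$ is nonsingular at every critical point. In that case the critical points are finite in number.

## 3 The Orbit Update

Given weights $w$ and a fresh example $(X,y)$, let $b=\hat y_w(X)$ and choose a rival label $a$. We consider two choices:

- the **orbit update** takes $a=y$;
- the **runner-up update** takes $a$ to be the label with the second-highest score.

Put
$$
c=[\ell(y,b)-\ell(y,a)]_+,\qquad z=\frac{X(a-b)}{\|X(a-b)\|},
$$
and update
$$
w\leftarrow w+\xi,\qquad \xi=\eta\,c\,e^{-(w\cdot z)^2/2}\,z, \tag{1}
$$
with $\xi=0$ when $c=0$. With $a=y$ this is the rule of Karmon and Keshet with regularization parameter $\lambda=0$, and it needs one inference. The runner-up update needs a two-best inference, but no cost-augmented inference. For two labels the rules coincide.

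In both rules $w\cdot z\le0$. This explains why the Gaussian factor was inactive in the original experiments, which used $w\leftarrow(1-\eta_t\lambda)w+\xi$ with $\lambda>0$ and $\eta_t\propto t^{-1/2}$. For large $t$ that rule gives $\|w_{t+1}\|^2\le(1-\eta_t\lambda)\|w_t\|^2+O(\eta_t^2)$, so $w_t\to0$ on every data sequence.

From now on $\eta>0$ is constant, $w_0\ne0$ is arbitrary, and the examples are i.i.d. Ties in the decoder and the event $w_t=0$ have probability zero. We write
$$
r_t=\|w_t\|,\qquad u_t=w_t/r_t,\qquad \eta_c=4/\sqrt\pi .
$$
Let $\mathcal T$ be the set of triples $(y,a,b)$ with $c>0$, restricted to $a=y$ for the orbit update. Let $c_{\min}$ and $c_{\max}$ be the extreme values of $c$ on $\mathcal T$. Both equal one for the 0-1 cost.

At $w=ru$, the variables $c$, $z$ and $s=-u\cdot z\ge0$ do not depend on $r$, and for large $r$ only small $s$ matters. Consider the matrices $X$ for which $a$ and $b$ both attain the top score under $u$. They lie in a hyperplane. Let $\nu^u_{ab}$ be the surface measure of that hyperplane, restricted to this set and divided by $\|a-b\|$. Define
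$$
J_y^{ab}(u)=\int X(a-b)\,\psi_y\,d\nu^u_{ab}=-J_y^{ba}(u).
$$
Formula (3) below is the boundary form of the risk gradient that underlies the theorem of McAllester et al. (2010).

**Lemma 1.** *Let $g(c,z)$ be smooth in $z$. The measure $\mathbb E[g(c,z);\,c>0,\ s\in ds]$ has a density $F_g(u,s)$ on $[0,\frac12]$ that is smooth on $S\times[0,\frac12]$, and*
$$
F_g(u,0)=\sum_{(y,a,b)\in\mathcal T}\int g(c,z)\,\|X(a-b)\|\,\psi_y\,d\nu^u_{ab}. \tag{2}
$$
*The risk is smooth on $S$, and*
$$
\nabla R(u)=-\sum_y\sum_{a\ne b}[\ell(y,b)-\ell(y,a)]_+\,J_y^{ab}(u). \tag{3}
$$

*Proof.* Locally in $u$, choose an orthogonal matrix $O_u$ that depends smoothly on $u$ and has first column $u$. Write $X=O_u\binom{\theta^\top}{W}$, so that $\theta=X^\top u$. Fix a triple and put $p=a-b$ and $h=-\theta\cdot p$. Then
$$
h=\tau(s)\|Wp\|,\qquad \tau(s)=\frac{s}{\sqrt{1-s^2}},\qquad z=O_u\Big(-s,\ \sqrt{1-s^2}\,\frac{Wp}{\|Wp\|}\Big).
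$$
Given $y$, the triple is selected when $\theta$ lies in a polyhedral cone that does not depend on $u$ and on which $h\ge0$. Up to a null set, split this cone into finitely many $n$-dimensional simplicial cones.

In one of them, order and scale the generators $\theta_1,\dots,\theta_n$ so that $-\theta_i\cdot p$ equals $1$ for $i\le k$ and $0$ for $i>k$. Here $k\ge1$. Write $\theta=h\sum_{i\le k}\gamma_i\theta_i+\sum_{i>k}\alpha_i\theta_i$, with $\gamma$ in the unit simplex and $\alpha\ge0$. This cone contributes to $F_g$ the term
$$
|\det(\theta_1,\dots,\theta_n)|\;\tau'(s)\,\tau(s)^{k-1}\int\|Wp\|^k\,g(c,z)\,\psi_y(X)\,d\gamma\,d\alpha\,dW .
$$
Every derivative of the integrand in $(u,s)$ decays rapidly in $(\alpha,W)$, locally uniformly in the other variables. This proves smoothness.

At $s=0$ only the cones with $k=1$ remain. For these, $|\det|\,d\alpha$ is the surface measure on the facet $\{h=0\}$ divided by $\|p\|$. Up to a null set of the hyperplane, these facets tile the set where $a$ and $b$ are both maximal. Indeed, no three points of $\{0,1\}^n$ are collinear, so at almost every point of that set no third label is maximal, and the selecting cone contains a half-ball around the point. This gives (2).

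The probability that the label is $y$ and the prediction is $a$ is the integral of $\psi_y(X)$ over all $W$ and over $\theta$ in the cone where $a$ is maximal. It is smooth in $u$ for the same reason as above. If $v\perp u$, then $X^\top(u+\epsilon v)=\theta+\epsilon X^\top v$, and $X^\top v$ depends only on $W$. Moving $u$ in the direction $v$ therefore translates the cone. By the divergence theorem, the derivative of the probability is $\sum_{b\ne a}v\cdot J_y^{ab}$. Hence $\nabla R=\sum_y\sum_{a\ne b}\ell(y,a)J_y^{ab}$, and the antisymmetry of $J$ gives (3). ∎

Define
$$
V(u)=F_{cz}(u,0),\qquad \Sigma(u)=F_{c^2zz^\top}(u,0),\qquad f_j(u)=F_{c^j}(u,0)\quad(j=0,1,2).
$$
By (2), $V(u)\perp u$, $\Sigma(u)u=0$ and $\operatorname{tr}\Sigma=f_2$. If $\{a,b\}$ is an edge of the convex hull of $\mathcal Y$, then $(a,a,b)\in\mathcal T$ and $\nu_{ab}^u\ne0$, and under this measure $z$ has full support in $S\cap u^\perp$. Thus each $f_j$ is positive and $\Sigma(u)$ is positive definite on $u^\perp$.

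Formula (2) also gives $V=\sum_{\mathcal T}c\,J_y^{ab}$. Comparing with (3), we get $V=-\nabla R$ in each of the following situations, which together we call the **gradient case**:

- the runner-up update, with any cost;
- the orbit update, when $\ell(y,b)$ is the same for all $b\ne y$. This includes the 0-1 cost and every cost on two labels.

In general, the orbit field $V$ is the direct loss direction $-\nabla R$ with the terms for ties between two wrong labels deleted.

The next lemma describes one step. We write $\Delta$ for the change of a quantity in that step, and put $D=\Delta(r^2)$, $\kappa=\eta\sqrt{\pi/2}$ and $\sigma=\eta^2\sqrt\pi/2$.

**Lemma 2.** *The variables $\|\xi\|$ and $|D|$ are uniformly bounded. As $r\to\infty$, uniformly in $u$, their expectations are $O(1/r)$, and*
$$
\mathbb E\xi=\frac{\kappa V}{r}+O(r^{-2}),\qquad
\mathbb E\xi\xi^\top=\frac{\sigma\Sigma}{r}+O(r^{-2}),\qquad
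\mathbb ED=\frac{A}{r}+\frac{B}{r^2}+O(r^{-3}), \tag{4}
$$
*where $B$ is continuous on $S$ and*
$$
A(u)=\tfrac{\sqrt\pi}{2}\,\eta\,\big(\eta f_2(u)-\eta_cf_1(u)\big). \tag{5}
$$
*For smooth $\Psi$ on $S$, put $\mathcal L\Psi=\frac\sigma2\operatorname{tr}(\Sigma\nabla^2\Psi)$. Then $|\Delta\Psi|=O(\|\xi\|/r)$ and*
$$
\mathbb E\Delta\Psi=\frac{\kappa\,V\cdot\nabla\Psi}{r^2}+\frac{\mathcal L\Psi+O(\|\nabla\Psi(u)\|)}{r^3}+O(r^{-4}). \tag{6}
$$
*For two labels, the 0-1 cost and $\eta=\eta_c$, we have $A=0$ and $B=(4\sqrt2-8/\pi)\operatorname{tr}\nabla^2R$.*

*Proof.* With $m=rs$,
$$
D=\eta^2c^2e^{-m^2}-2\eta c\,m\,e^{-m^2/2}, \tag{7}
$$
which is bounded. The range $s>\frac12$ contributes exponentially small terms to all the expectations. On $[0,\frac12]$, substitute $s=m/r$ and expand $F_g(u,m/r)$ at zero. The integrals over $m>0$ of $e^{-m^2/2}$, $e^{-m^2}$ and $me^{-m^2/2}$ are $\sqrt{\pi/2}$, $\sqrt\pi/2$ and $1$. This gives the $O(1/r)$ bounds, (4) and (5), with
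$$
B=\tfrac12\eta^2\,\partial_sF_{c^2}(u,0)-\sqrt{2\pi}\,\eta\,\partial_sF_c(u,0).
$$
Expanding $\Psi(u+\xi/r)$ to second order gives (6).

For two labels, let $\bar y$ be the label other than $y$. The direction of $X(y-\bar y)$ has a smooth density $\varrho$ on $S$, and $R(u)=\int_{u\cdot z<0}\varrho(z)\,dz$. The spherical Laplacian is a sum of squares of rotation generators, so it commutes with integration over hemispheres. The divergence theorem then gives
$$
\operatorname{tr}\nabla^2R(u)=\int_{S\cap u^\perp}u\cdot\nabla\varrho(\omega)\,d\omega .
$$
On the other hand,
$$
F_c(u,s)=F_{c^2}(u,s)=(1-s^2)^{(d-3)/2}\int_{S\cap u^\perp}\varrho\big(-su+\sqrt{1-s^2}\,\omega\big)\,d\omega .
$$
Hence $\partial_sF_c(u,0)=-\operatorname{tr}\nabla^2R(u)$. Substituting $\eta=\eta_c$ gives the last claim. ∎

## 4 Analysis

We first locate the threshold by studying the norm. We then show that a polynomially growing norm forces the direction to converge, and end with rates and consistency.

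Write $\mathbb E_t$ for expectation given the past. Constants in almost sure bounds may depend on the sample path. We use two standard facts.

**(F1)** (Robbins and Siegmund, 1971.) Let $Y_t,\alpha_t,\beta_t\ge0$ be adapted, with $\mathbb E_tY_{t+1}\le Y_t+\alpha_t-\beta_t$. Almost surely on $\{\sum\alpha_t<\infty\}$, $Y_t$ converges and $\sum\beta_t<\infty$. In particular, with probability one, the conditional drifts of a bounded process are not eventually of one sign with a divergent sum.

**(F2)** A square-integrable martingale with $N_0=0$ and predictable variation $\langle N\rangle$ satisfies $N_T=O(1+\langle N\rangle_T^{5/9})$ almost surely. It also satisfies $\mathbb P(|N_T|\ge x,\ \langle N\rangle_T\le x')\le x'/x^2$. The first statement is the martingale strong law, which holds with any exponent above $\frac12$. The second is Chebyshev's inequality after stopping.

### 4.1 The threshold

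The next lemma is a Lyapunov criterion in the manner of Lamperti (1960).

**Lemma 3.** *Let $U(w)$ be positive and continuous for large $\|w\|$, with $U\to0$ at infinity and $\mathbb E\Delta U\le0$ for large $\|w\|$. Then $r_t\to\infty$ almost surely.*

*Proof.* By (7), there is $m_0>0$ such that $D\ge\eta^2c_{\min}^2/2$ whenever $c>0$ and $rs\le m_0$. Since $f_0>0$, this event has probability bounded below on any given ball. A fixed number of consecutive such steps leaves the ball, so $\limsup r_t=\infty$.

Fix a large ball. The steps are bounded, so $U$ is bounded below at all points where the process can enter it. By optional stopping, the probability of ever entering from $w$ is $O(U(w))$, which tends to zero as $\|w\|\to\infty$. The ball is therefore visited finitely often. ∎

**Theorem 4 (Critical step size).** *For either update, the following hold almost surely.*

1. *If $\eta c_{\min}>\eta_c$, then $r_T^3=\frac32\sum_{t<T}A(u_t)+o(T)$, and $r_T$ is of exact order $T^{1/3}$.*
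2. *If $\eta c_{\max}<\eta_c$, then $w_t$ spends a positive fraction of the time in a fixed ball, and $u_t$ does not converge. If moreover $R$ has finitely many minimizers on $S$, then*
$$
\liminf_{T\to\infty}\frac1T\sum_{t<T}R(u_t)>\min R .
$$

*Proof.* For large $r$ we have $\Delta(r^3)=\frac32rD+O(D^2/r)$. Lemma 2 gives
$$
\mathbb E\Delta(r^3)=\tfrac32A(u)+O(1/r),\qquad \mathbb E\big(\Delta(r^3)\big)^2=O(r).
$$
Since $D$ is bounded, $r_t^2=O(t)$. The martingale part of $r_T^3$ thus has variation $O(T^{3/2})$, and is $o(T)$ by (F2). Note also that $c_{\min}f_1\le f_2\le c_{\max}f_1$.

In case 1, (5) gives $\min A>0$. Then $\mathbb E\Delta(r^{-2})=-Ar^{-5}+O(r^{-6})$, so Lemma 3 gives $r_t\to\infty$. Summing the drift of $r^3$ proves the claim.

In case 2, $\max A<0$. So there are $\delta,\bar r>0$ such that the drift of $r^3$ is at most $-\delta$ for $r>\bar r$, and it is bounded for $r\le\bar r$. Therefore
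$$
0\le r_T^3\le-\delta T+C\,\#\{t<T:r_t\le\bar r\}+o(T),
$$
and the visits to the ball have positive lower density.

For $(r,u)\in[0,\bar r]\times S$, let $u'$ be the direction of $ru+\xi$ on the event $c>0$, with the labels decoded by $u$. Its law has no atoms. To see this, fix a triple and a unit vector. The component of $ru+\eta ce^{-r^2(u\cdot z)^2/2}z$ orthogonal to that vector is real-analytic in $z\in S$. Comparing $z$ with $-z$ shows that it is not identically zero. Its zero set is therefore null, and $z$ has a density.

Let $h(u,u')$ be $\|u'-u\|$, or $R(u')-\min R$ when the minimizers are finite in number. Then $\mathbb E[h(u,u');\,c>0]$ is positive. It is continuous on $[0,\bar r]\times S$ by dominated convergence, hence bounded below. By (F2), the time average of $h(u_t,u_{t+1})$ has a positive lower limit. This proves both remaining claims. ∎

### 4.2 Convergence

Above the threshold, the conditional variance of $\Delta u_t$ is of order $1/t$, which is not summable. We therefore prove directly the convergence and saddle-avoidance statements that we need. They are of the type developed by Pemantle (1990) and Benaïm (1999). The idea is to compose a descent function with a very flat step function, so that its drift absorbs the noise.

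**Lemma 5.** *Suppose that almost surely $\liminf r_t^4/t>0$ and $\limsup r_t^3/t<\infty$.*

*(a) Let $L$ be smooth and $Z\subseteq S$ compact. Suppose that $V\cdot\nabla L<0$ off $Z$ and that $L(Z)$ has empty interior. Then almost surely $L(u_t)$ converges and all limit points of $u_t$ lie in $Z$. If $Z$ is finite, then $u_t$ converges.*

*(b) Let $\Psi$ be smooth with $V\cdot\nabla\Psi\ge0$ on $S$. If $\nabla\Psi(\bar u)=0$ and $\mathcal L\Psi(\bar u)>0$, then $\mathbb P(u_t\to\bar u)=0$.*

*Proof.* (a) Take an interval $[x_1,x_2]$ with rational endpoints, disjoint from $L(Z)$. Let $q(x)=[(x-x_1)(x_2-x)]_+$ and $\chi(x)=\int_{-\infty}^xq^4$. Then $\chi$ is bounded, $q$ is Lipschitz, and $|\chi''|\le Cq^3$.

By (6) and compactness, there is $\delta>0$ such that $\mathbb E\Delta L\le-\delta/r^2$ whenever $L(u)\in[x_1,x_2]$ and $r$ is large. Also $|\Delta L|=O(1/r)$ and $\mathbb E(\Delta L)^2=O(r^{-3})$. With $q=q(L(u))$, Taylor's theorem gives, for large $r$,
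$$
\mathbb E\Delta\chi(L)\le-\frac{\delta q^4}{r^2}+\frac{C(q+1/r)^3}{r^3}
=\frac{-\delta(qr)^4+C(qr+1)^3}{r^6}\le\frac{C'}{r^6}.
$$
As $\sum r_t^{-6}<\infty$, (F1) shows that $\chi(L(u_t))$ converges. So $L(u_t)$ crosses $[x_1,x_2]$ finitely often. Every open interval contains such an interval, and hence $L(u_t)$ converges.

Next choose a countable family of smooth functions $\beta$, each with compact support disjoint from $Z$, that separates every point off $Z$ from every other point of $S$. For each $\beta$ and small enough $\epsilon>0$, the function $L+\epsilon\beta$ satisfies the same hypotheses as $L$. So almost surely $\beta(u_t)$ converges for every $\beta$ in the family.

A limit point off $Z$ would therefore be the only limit point. In that event $\mathbb E_t\Delta L\le-\delta'/r_t^2$ eventually, for some $\delta'>0$. This contradicts (F1), since $\sum r_t^{-2}=\infty$. Finally, $\|u_{t+1}-u_t\|\to0$, so a finite set of limit points is a single point.

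(b) On the event $u_t\to\bar u$, (6) gives $\mathbb E_t\Delta\Psi\ge\mathcal L\Psi(\bar u)/(2r_t^3)$ eventually. Since $\sum r_t^{-3}=\infty$, this event is null by (F1). ∎

**Lemma 6.** *In the gradient case, suppose that $R$ is Morse. For every $K>0$ there is a smooth $\Psi$ such that*

- *$V\cdot\nabla\Psi\ge\frac12\|V\|^2$ on $S$;*
- *$\Psi=-R$ near each local minimizer of $R$;*
- *$\nabla\Psi=0$ and $\mathcal L\Psi\ge K$ at every other critical point of $R$.*

*Proof.* We modify $-R$ in disjoint neighborhoods of the critical points that are not local minimizers. At such a point $\bar u$, the Hessian has a unit eigenvector $\omega\perp\bar u$ with eigenvalue $-\lambda<0$. Put $\zeta=\omega\cdot u$ and $x=\|u-\bar u\|$. Near $\bar u$, the norm $\|V\|$ is of exact order $x$, and $V\cdot\nabla\zeta=\lambda\zeta+O(x^2)$.

Let $0\le\beta\le1$ be a smooth cutoff, equal to one near $\bar u$ and supported in $\{x\le\delta\}$. Add to $-R$ the function
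$$
M\,\beta(u)\,\epsilon\tanh(\zeta^2/\epsilon).
$$
Its gradient vanishes at $\bar u$, and it adds $M\sigma\,\omega^\top\Sigma(\bar u)\omega>0$ to $\mathcal L\Psi(\bar u)$ for all $\delta$ and $\epsilon$. Choose $M$ so that $\mathcal L\Psi(\bar u)\ge K$.

On its support, the derivative of the added function along $V$ is at least
$$
-CMx^3-M\epsilon\|V\|\,\|\nabla\beta\|.
$$
Choose $\delta$ so that the first term is at least $-\frac14\|V\|^2$. Then choose $\epsilon$ so that the second is too. This is possible because $\|V\|$ is bounded below on the support of $\nabla\beta$. ∎

**Theorem 7 (Convergence above the threshold).** *In the gradient case, let $\eta c_{\min}>\eta_c$. Almost surely $R(u_t)$ converges and $\nabla R(u_t)\to0$. If $R$ is Morse, then almost surely $u_t$ converges to a local minimizer $u_\infty$ of $R$, and*
$$
r_t^3/t\to\tfrac32A(u_\infty).
$$

*Proof.* Theorem 4 supplies the growth hypothesis of Lemma 5. Apply part (a) with $L=R$ and $Z$ the critical set of $R$, whose image is null by Sard's theorem. When $R$ is Morse, $Z$ is finite, and part (b) with Lemma 6 excludes the critical points that are not local minimizers. The limit of $r_t^3/t$ follows from Theorem 4. ∎

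At the threshold the leading radial drift vanishes. The next term is a positive multiple of the Laplacian of the risk. It pushes outward near a minimum, but may pull inward elsewhere. Lemma 6 provides a correction to $r^2$ whose drift is positive in every direction.

**Theorem 8 (Convergence at the threshold).** *Consider two labels, the 0-1 cost and $\eta=\eta_c$, and suppose that $R$ is Morse. Almost surely $u_t$ converges to a local minimizer $u_\infty$ of $R$, and*
$$
r_t^4/t\to(8\sqrt2-16/\pi)\operatorname{tr}\nabla^2R(u_\infty).
$$

*Proof.* By Lemma 2, $A=0$, and $B>0$ at the local minimizers. Choose $\mu>0$ so that $B-\mu\mathcal LR>0$ at each of them. Then choose $K$ so that $B+\mu K>0$ on $S$, and take $\Psi$ from Lemma 6. At every critical point of $R$ we now have $\nabla\Psi=0$ and $B+\mu\mathcal L\Psi>0$. Define
$$
G(w)=r^2+\mu r\Psi(u).
$$
Since $\Delta r=D/(2r)+O(D^2/r^3)$, both $\mathbb E\Delta r$ and $\mathbb E|\Delta r\,\Delta\Psi|$ are $O(r^{-3})$. Thus (4) and (6) give
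$$
r^2\,\mathbb E\Delta G=\mu\kappa r\,V\cdot\nabla\Psi+B+\mu\mathcal L\Psi+O(\|\nabla\Psi\|)+O(1/r).
$$
In a small neighborhood of the critical points, the first term is nonnegative and the rest exceeds a positive constant for large $r$. Outside that neighborhood, the first term tends to infinity uniformly and the rest is bounded. Hence there is $\delta>0$ with $\mathbb E\Delta G\ge\delta/r^2$ for all large $r$.

Also $|\Delta G|\le|D|+C\|\xi\|$, so $\Delta G$ is bounded and $\mathbb E(\Delta G)^2=O(1/r)$. Since $G\sim r^2$, for large $r$ we get
$$
\mathbb E\Delta(1/G)\le-\tfrac\delta2r^{-6}+O(r^{-7})<0,\qquad \mathbb E\Delta(G^2)\ge\delta .
$$
Lemma 3 gives $r_t\to\infty$.

Next, $\mathbb E\Delta(r^4)=2r^2\,\mathbb ED+\mathbb ED^2=2B+O(1/r)$. The increments of $r^4$ and of $G^2$ have conditional variance $O(r^3)$. With $\bar r_T=\max_{t\le T}r_t$, (F2) yields
$$
\bar r_T^4=O(T)+O\big((T\bar r_T^3)^{5/9}\big).
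$$
When $\bar r_T^4\ge T$, the last term is $O(\bar r_T^{35/9})=o(\bar r_T^4)$. So $\bar r_T^4=O(T)$, and the martingale parts of $r_T^4$ and $G(w_T)^2$ are $O(T^{35/36})$.

The drift of $G^2$ now gives $\liminf r_t^4/t>0$. Lemma 5 applies as in Theorem 7 and shows that $u_t$ converges to a local minimizer. Summing the drift of $r^4$ gives $r_t^4/t\to2B(u_\infty)$. ∎

For binary classification with the 0-1 cost and a Morse risk, the classifier therefore converges **if and only if $\eta\ge4/\sqrt\pi$**.

### 4.3 Rates

**Theorem 9 (Learning curve).** *In the setting of Theorem 7 with $R$ Morse, or of Theorem 8, almost surely*
$$
\sum_{t<T}\big(R(u_t)-R(u_\infty)\big)\ \sim\ \frac{\eta f_2(u_\infty)}{4\sqrt2}\sum_{t<T}\frac1{r_t}. \tag{8}
$$
*In the first setting, the averaged weights $\bar w_T=\frac1T\sum_{t<T}w_t$ satisfy*
$$
R(\bar w_T)-R(u_\infty)=O_{\mathbb P}(T^{-2/3}).
$$

*Proof.* Fix one of the finitely many local minimizers $u^*$, and work on the event $u_\infty=u^*$. Let $P$ be the projection onto $u^{*\perp}$ and $H$ the Hessian at $u^*$, which is positive definite on that subspace. Put $v_t=Pu_t$ and $\varepsilon_t=R(u_t)-R(u^*)$. Then
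$$
PV(u_t)=-Hv_t+O(\|v_t\|^2),\qquad \varepsilon_t=\tfrac12v_t^\top Hv_t+O(\|v_t\|^3).
$$
Since $\Delta\|Pw\|^2=2r\,v\cdot\xi+\|P\xi\|^2$, (4) gives
$$
\mathbb E_t\Delta\|Pw\|^2=-(4\kappa+o(1))\,\varepsilon_t+\frac{\sigma f_2(u^*)+o(1)}{r_t}.
$$
For large $t$ the conditional variance is $O(r_t\varepsilon_t+1/r_t)$.

Let $\mathcal E_T=\sum_{t<T}\varepsilon_t$ and $Q_T=\sum_{t<T}1/r_t$. In both settings $\max_{t\le T}r_t^2=O(Q_T)$. Therefore $\|Pw_T\|^2=o(Q_T)$, and the martingale part has variation $O((\mathcal E_T+Q_T)^{3/2})$. Summing the increments and using (F2),
$$
4\kappa\,\mathcal E_T=\sigma f_2(u^*)\,Q_T+o(\mathcal E_T+Q_T).
$$
This is (8), because $\sigma/(4\kappa)=\eta/(4\sqrt2)$.

For the second claim we adapt the averaging argument of Polyak and Juditsky (1992) to the process $Y_t=r_t^2Pw_t$. Its increment is $r^2P\xi+D\,P(w+\xi)$, so
$$
\mathbb E_t\Delta Y=-\kappa HPw_t+O(r_t\|v_t\|^2+1),\qquad \mathbb E_t\|\Delta Y\|^2=O(r_t^3).
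$$
By (8), $\sum_{t<T}\|v_t\|^2=O(T^{2/3})$, so the error terms sum to $O(T)$. The martingale part has variation $O(T^2)$, and is $O_{\mathbb P}(T)$ by (F2). Also $\|Y_T\|\le r_T^3=O(T)$. Summing and inverting $H$ gives $P\bar w_T=O_{\mathbb P}(1)$.

Since $u^*\cdot\bar w_T$ is of exact order $T^{1/3}$, the angle between $\bar w_T$ and $u^*$ is $O_{\mathbb P}(T^{-1/3})$. The excess risk is of the order of its square. ∎

The averaged weights thus attain, in one pass, the cube-root rate that exact minimization of the empirical error has in binary problems (Kim and Pollard, 1990).

For the 0-1 cost and $\eta>\eta_c$, write $f=f_1(u_\infty)=f_2(u_\infty)$. Theorems 7 and 9 give
$$
\frac1T\sum_{t<T}R(u_t)-R(u_\infty)\ \sim\ \frac{3}{8\sqrt2}\left(\frac{\eta_c\,f^2}{3T}\cdot\frac{\eta^2}{\eta-\eta_c}\right)^{1/3}. \tag{9}
$$
For any given limit point, this is smallest at $\eta=2\eta_c=8/\sqrt\pi$, independently of the distribution.

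### 4.4 Consistency

If some linear score ranks the labels correctly, convergence is global and the Morse condition is not needed.

**Theorem 10 (Consistency).** *Suppose there is $u^*\in S$ such that, for all $X$ and all $a\ne b$,*
$$
\operatorname{sign}\big(\ell(a,b)\psi_a(X)-\ell(b,a)\psi_b(X)\big)=\operatorname{sign}\big(u^*\cdot X(a-b)\big). \tag{10}
$$
*If $\eta c_{\min}>\eta_c$, then the orbit update satisfies $u_t\to u^*$ almost surely. If moreover $\ell(y,b)=\ell_y$ for all $b\ne y$, then $R(u_t)$ converges to the Bayes risk.*

*Proof.* Grouping the terms of $V$ by unordered pairs,
$$
u^*\cdot V(u)=\sum_{\{a,b\}}\int\big(\ell(a,b)\psi_a-\ell(b,a)\psi_b\big)\;u^*\cdot X(a-b)\;d\nu^u_{ab}.
$$
The integrands are nonnegative by (10), and positive almost everywhere when $u\ne\pm u^*$. Lemma 5(a), with $L=-u^*\cdot u$ and $Z=\{\pm u^*\}$, shows that $u_t$ converges to $u^*$ or to $-u^*$. For $\Psi=u^*\cdot u$ we have $\nabla\Psi(-u^*)=0$ and $\mathcal L\Psi(-u^*)=\frac\sigma2f_2(-u^*)>0$. So Lemma 5(b) excludes $-u^*$.

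When $\ell(y,b)=\ell_y$, the Bayes decoder maximizes $\ell_b\psi_b(X)$ over $b$. By (10) this decoder is $\hat y_{u^*}$. ∎

For two labels, (10) says only that the Bayes rule is a halfspace, with ties exactly on its boundary. No link function or quantitative bound on the noise is required.

For a symmetric cost, the cost cancels from (10). All symmetric costs then lead to the same decoder, which predicts the most probable label. This is why general costs need the runner-up update.

**Proposition 11.** *Let $\mathcal Y$ consist of the $n\ge3$ standard basis vectors. Let $\ell$ be symmetric and not a multiple of the 0-1 cost. There is a distribution satisfying the standing assumption on which, for every $\eta>\eta_c/c_{\min}$, the orbit update converges almost surely to a direction $u^*$ with $\nabla R(u^*)\ne0$.*

*Proof.* There are distinct labels $y,a,b$ with $\ell(y,a)\ne\ell(y,b)$. Fix $u^*$ and start from $\psi_{y'}(X)\propto\exp(u^*\cdot Xy'-\|X\|_F^2/2)$, which satisfies (10). Choose $X_0$ with $X_0(a-b)\ne0$ at which $a$ and $b$ tie for the top score under $u^*$ and no other pair of labels ties.

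Add to $\psi_y$ a smooth bump $\beta\ge0$ of small height and small support, with $\beta(X_0)>0$. On its support $\psi_y$ is strictly separated from the other densities, so (10) is preserved. By (3), before renormalization the bump changes $\nabla R(u^*)$ by
$$
\big(\ell(y,a)-\ell(y,b)\big)\int X(a-b)\,\beta\,d\nu^{u^*}_{ab}\ne0 .
$$
At least one of the two distributions therefore has $\nabla R(u^*)\ne0$, and Theorem 10 applies to both. ∎

## 5 An Example

We evaluate the constants in a model where they have closed form. The entries below come from the theorems and are not simulations.

Take two equally likely labels, the 0-1 cost, and $X\sim\mathcal N(\pm\rho u^*,I_d)$ with $\rho>0$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The risk $R(u)=\Phi(-\rho\,u\cdot u^*)$ is Morse, with critical points $\pm u^*$, and
$$
f=f_1(u^*)=\sqrt2\,\varphi(\rho)\,\frac{\Gamma(d/2)}{\Gamma((d-1)/2)},\qquad
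\operatorname{tr}\nabla^2R(u^*)=(d-1)\rho\,\varphi(\rho).
$$

| Step size | Norm $r_T$ | Average of $R(u_t)-\Phi(-\rho)$ over $t<T$ |
|---|---|---|
| $\eta<\eta_c$ | below a constant a positive fraction of the time | bounded away from zero |
| $\eta=\eta_c$ | $\sim\big((8\sqrt2-\frac{16}{\pi})(d-1)\rho\varphi(\rho)\,T\big)^{1/4}$ | $\sim\eta_cf/(3\sqrt2\,r_T)$ |
| $\eta>\eta_c$ | $\sim\big(3f\eta(\eta/\eta_c-1)\,T\big)^{1/3}$ | $\sim3\eta f/(8\sqrt2\,r_T)$ |

Since $\eta_c\approx2.257$, the orbit update is inconsistent in this model with $\eta=2$ and Bayes consistent with $\eta=2.5$, for every $d\ge2$ and every $\rho>0$.

## 6 Discussion and Future Work

With fixed regularization and the usual decreasing steps, the Gaussian factor of the orbit update tends to one. With no regularization and a large constant step, the same factor concentrates the updates on the decision boundary, where in the gradient case they descend the true risk. The threshold does not depend on the distribution because the density of examples at the boundary multiplies both terms of (7).

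The results have limits. They are asymptotic and require a smooth feature density, which excludes block-structured multiclass features unless noise is added. Without (10), the limit is guaranteed only to be a local minimizer. We do not claim that the rates are minimax, since tuned smoothing can exploit higher-order smoothness (Horowitz, 1992).

Three questions remain. For $\eta$ between $\eta_c/c_{\max}$ and $\eta_c/c_{\min}$, the drift $A$ may change sign on the sphere, and we have not determined the behavior there. At $\eta=\eta_c$ with more than two labels, three-way ties contribute to $B$, so the proof of Theorem 8 does not apply. Finally, outside the gradient case and without (10), we do not know whether the direction can cycle forever above the threshold.

## References

Arora, S., Li, Z., and Lyu, K. (2019). Theoretical analysis of auto rate-tuning by batch normalization. *ICLR*.

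Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*.

Collins, M. (2002). Discriminative training methods for hidden Markov models. *EMNLP*.

Diakonikolas, I., Kontonis, V., Tzamos, C., and Zarifis, N. (2020). Learning halfspaces with Massart noise under structured distributions. *COLT*.

Dieuleveut, A., Durmus, A., and Bach, F. (2020). Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Annals of Statistics*, 48.

Frean, M. (1992). A "thermal" perceptron learning rule. *Neural Computation*, 4.

Horowitz, J. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica*, 60.

Huang, M. and Gupta, V. (2024). Decision-focused learning with directional gradients. arXiv:2402.03256.

Juang, B.-H. and Katagiri, S. (1992). Discriminative learning for minimum error classification. *IEEE Transactions on Signal Processing*, 40.

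Karmon, D. and Keshet, J. (2015). Risk minimization in structured prediction using orbit loss. arXiv:1512.02033.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics*, 18.

Kim, J. W. and Sompolinsky, H. (1996). On-line Gibbs learning. *Physical Review Letters*, 76.

Lamperti, J. (1960). Criteria for the recurrence or transience of stochastic process I. *Journal of Mathematical Analysis and Applications*, 1.

McAllester, D., Hazan, T., and Keshet, J. (2010). Direct loss minimization for structured prediction. *NIPS*.

McAllester, D. and Keshet, J. (2011). Generalization bounds and consistency for latent structural probit and ramp loss. *NIPS*.

Nacson, M. S., Srebro, N., and Soudry, D. (2019). Stochastic gradient descent on separable data: exact convergence with a fixed learning rate. *AISTATS*.

Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 18.

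Polyak, B. and Juditsky, A. (1992). Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30.

Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*.

Sklansky, J. and Wassel, G. (1981). *Pattern Classifiers and Trainable Machines*. Springer.
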